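# A sharp saturation threshold for worst-case forecasting of the networked SIR model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid forecasts of tuberculosis (TB) rely on mechanistic models such as the networked SIR model with saturated incidence $\beta SI/(1+\alpha I)$ and graph Laplacian diffusion. We ask when this model can itself be forecast from exact data, once regions may differ in their recruitment rates. The graph is undirected and unweighted, and all other rates are shared by all regions. The answer changes at $\beta=(9+6\sqrt3)\,\alpha\mu$, where $\mu$ is the death rate.

At or below this value, for every recovery rate, prevalence at any future time can be computed to accuracy $\varepsilon$ in time polynomial in the input length, the population bound and $1/\varepsilon$. If degrees and populations are bounded and initial prevalence is bounded below, a forecaster with a receptive field of radius $O(\varepsilon^{-3})$ has mean absolute error at most $\varepsilon$, for every network size and horizon.

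Above this value, for every sufficiently large recovery rate, the model can run arbitrary Boolean programs. Forecasting to a fixed accuracy at a time given in binary is then PSPACE-hard. A receptive field of radius proportional to the network size is also necessary, already at horizons linear in that size. These negative results concern worst-case networks.

## 1 Introduction

Tuberculosis causes millions of new cases each year, and control programmes need regional forecasts over long periods. Barman, Panja, Mishra and Chakraborty [1] produce such forecasts by feeding the output of a modified networked SIR (MN-SIR) model into deep neural networks. Their theoretical support is a global stability theorem in which all regions have identical parameters. Every region then tends to the same prevalence, and long-range forecasting is trivial. We remove one of these assumptions and let population sizes differ. Can the model still be forecast efficiently, and can this be done from local information?

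Earlier work approaches these questions from two sides. On the dynamical side, Tian, Zhang and Zhang [2] studied a homogeneous networked SIR model, and Li and Shuai [3] gave sufficient conditions for global stability with heterogeneous patches. Li, Song, Zhang and Zhou [4] recently found periodic solutions of an SIS model with heterogeneous rates and unequal diffusion coefficients. None of these results addresses the cost of a forecast.

On the computational side, Rosenkrantz et al. [5] proved that several short-term forecasting probabilities are intractable for stochastic epidemics on contact networks. Alimohammadi, Borgs and Saberi [6] gave local algorithms for predicting stochastic outbreaks on certain expanders. Loukas [7] related the limits of graph neural networks to those of local algorithms. Continuous-time Hopfield networks can carry out general computations [8], but they have freely chosen signed weights. In our setting only an unweighted graph and its recruitment rates can be chosen.

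To our knowledge, no sharp boundary between tractable and intractable forecasting was known for a compartmental epidemic model. The closest analogue is the computational transition of Weitz [9] and Sly [10] for the hard-core model. Our contributions are as follows.

- We introduce a dimensionless number $\mathcal K$ that does not depend on the network. When $\mathcal K<9+6\sqrt3$, forecasts at arbitrary horizons take time polynomial in the input length, the population bound and the inverse accuracy. Under uniform bounds on the instance, they can also be made locally (Theorem 1).
- When $\mathcal K$ exceeds $9+6\sqrt3$ by a fixed margin and recovery is sufficiently fast relative to death, the model simulates arbitrary Boolean programs. Worst-case forecasting is then PSPACE-hard, and local forecasting is impossible (Theorem 2).
- Consequently, saturation guarantees forecastability for all recovery rates exactly when $\beta\le(9+6\sqrt3)\alpha\mu$ (Theorem 3). For polynomial-time forecasting, necessity assumes P $\ne$ PSPACE. For local forecasting it is unconditional.

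Several ingredients have precedents. Our Lyapunov function uses a relative entropy identity of the kind in Coville and Fabre [11]. Cubic integrals were used by He and Ni [12] for competition–diffusion systems. The quadratic normal form of weakly coupled folds appears in Hoppensteadt and Izhikevich [13], and Vakulenko [14] realized prescribed dynamics through slow–fast reductions. We also use self-timed logic in the spirit of Muller and Bartky [15], and the ridge-function argument of Leshno et al. [16].

## 2 Motivating Examples

In the Japanese data analysed in [1], mean monthly TB counts range from about 9 to about 295 across prefectures. A model with the same limit at every node cannot sustain such differences. Letting recruitment depend on the node is a minimal repair.

This change creates a new mechanism. Consider two foci of infection joined by corridors whose populations are too small to sustain transmission. Infection dies out in the corridors, but immune travellers cross them, so the foci compete. If each focus has suitably uneven prevalence, it can suppress its rival more strongly than it suppresses itself. The pair then acts as a switch. For fast recovery, our construction of such a switch succeeds as soon as $\beta>(9+6\sqrt3)\alpha\mu$.

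## 3 Preliminaries

### 3.1 The Epidemic Model

Let $G=(V,E)$ be a finite, simple, connected graph with $n$ nodes, and let $\Delta h(x)=\sum_{y\sim x}(h(y)-h(x))$. With the incidence of Capasso and Serio [17], the model is

$$
\begin{aligned}
\partial_tS-\sigma\Delta S&=\Lambda(x)-\frac{\beta SI}{1+\alpha I}-\mu S,\\
\partial_tI-\sigma\Delta I&=\frac{\beta SI}{1+\alpha I}-(\gamma+\mu)I,\\
\partial_tR-\sigma\Delta R&=\gamma I-\mu R.
\end{aligned}\tag{1}
$$

The *parameters* $\beta,\gamma,\mu,\sigma>0$ and $\alpha\ge0$ are fixed constants, and $\Lambda(x)>0$. Constant $\Lambda$ gives the model of [1]. We write $\nu=\gamma+\mu$ and $N=S+I+R$.

### 3.2 Spatiotemporal Forecasting: Problem Definition

An *instance* consists of $G$, $\Lambda$ and nonnegative initial data with $I(\cdot,0)\not\equiv0$. For $H\ge1$, an instance is

- *$H$-bounded* if $\Lambda/\mu\le H$ and $N(\cdot,0)\le H$;
- *$H$-regular* if, in addition, all degrees are at most $H$ and $I(\cdot,0)\ge1/H$.

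**The problem FORECAST.** Fix rational parameters. The input is an $H$-bounded instance with rational data, a node $x$, a rational time $T\ge0$ and an accuracy $\varepsilon$. The data and $T$ are written in binary, while $H$ and $1/\varepsilon$ are integers written in unary. The task is to output $I(x,T)$ with error at most $\varepsilon$.

**Local forecasters.** A forecaster has *radius* $r$ if its prediction $\widehat I(x,t)$, measurable in $t$, depends on the initial data only through the nodes within distance $r$ of $x$. It may know $G$, $\Lambda$ and the parameters, and it may use unlimited computation. Message-passing networks with $r$ layers applied to the initial state are examples. The error over a horizon $q>0$ is

$$\mathrm{MAE}_q=\frac1{nq}\sum_{x\in V}\int_0^q|\widehat I(x,t)-I(x,t)|\,dt .$$

## 4 MN-SIR Model with Unequal Populations

### 4.1 Equilibrium points

Solutions of (1) stay nonnegative, and $I>0$ at every node for $t>0$. The total population satisfies $\partial_tN=\sigma\Delta N+\Lambda-\mu N$. Put $N^*=(\mu-\sigma\Delta)^{-1}\Lambda$. For an $H$-bounded instance, the maximum principle gives

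$$0\le N\le H,\qquad 0<N^*\le H,\qquad |N-N^*|\le He^{-\mu t}.\tag{2}$$

Let $\lambda$ be the largest eigenvalue of $\sigma\Delta+\operatorname{diag}(\beta N^*-\nu)$, with positive eigenvector $\varphi$. As usual, $\lambda$ has the sign of $\mathcal R_0-1$, where $\mathcal R_0$ is the basic reproduction number.

**Lemma 4.1.** *If $\lambda>0$, then (1) has an equilibrium $(S^*,I^*,R^*)\ge0$ with $I^*>0$ at every node.*

See Appendix A.1. When $\lambda\le0$, we set $(S^*,I^*,R^*)=(N^*,0,0)$.

### 4.2 Stability Analysis

Define

$$\mathcal K=\frac{\beta\gamma}{\mu\,(\beta+\alpha(\gamma+\mu))},\qquad \kappa=9+6\sqrt3\approx19.39 .$$

The number $\mathcal K$ compares two brakes on an epidemic: the delayed effect of accumulated immunity, and the immediate effect of depletion and saturation. The constant $\kappa$ comes from the next inequality. Let $r_1,r_2>0$ be determined by $r_2-r_1=3+3\sqrt3$ and $r_1r_2=\kappa$, and put $\chi=r_1^2(2r_2+3)$.

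**Lemma 4.2.** *We have $r_1>1$, and for all real $X,Y$,*

$$|X|^3+\kappa\,YX|X|+\chi\,(|Y|^3-XY|Y|)\ge0 .$$

*Equality holds at $(X,Y)=(r_1,1)$ and at $(-r_2,1)$.*

See Appendix A.2. The inequality drives the positive results, and its equality cases supply the switch for the negative ones.

For $\lambda>0$, put $i=I-I^*$, $j=(\mu/\gamma)(R-R^*)$, $m=N-N^*$ and

$$\Psi(I,I^*)=\int_{I^*}^{I}\frac{(z-I^*)|z-I^*|}{z}\,dz .$$

**Lemma 4.3.** *Let $\mathcal K<\kappa$ and $\lambda>0$. There are $c_1,c_2,\theta>0$, depending only on $\alpha,\beta,\gamma,\mu$, such that*

$$\mathcal V=\sum_{x}\Big[\Psi(I,I^*)+\tfrac13\big(\alpha|i|^3+c_1|j|^3+c_2|m|^3\big)\Big]$$

*satisfies $\mathcal V'\le-\theta\sum_x(|i|^3+|j|^3+|m|^3)$ for $t>0$.*

See Appendix A.3. Convergence alone would not make forecasting easy, since transients could be exponentially long. We need bounds that are uniform over networks.

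**Lemma 4.4.** *Let $\mathcal K<\kappa$.*

*(a) The solution of every instance converges to $(S^*,I^*,R^*)$.*

*(b) For an $H$-bounded instance and $\varepsilon\in(0,1)$, we have $|I(x,t)-I(x,t')|\le2\varepsilon$ for all $x$ and all $t,t'\ge T_*$. Here $T_*$ is a polynomial in $n$, $H$, $1/\varepsilon$ and $\log_+(1/\max_xI(x,0))$, with coefficients depending only on the parameters.*

*(c) For an $H$-regular instance, $\int_0^\infty\sum_x|I-I^*|^3\,dt\le C_0n$, where $C_0$ depends only on $H$ and the parameters.*

See Appendix A.4.

## 5 The Forecasting Threshold

### 5.1 Below the Threshold

**Theorem 1.** *Let $\mathcal K<9+6\sqrt3$.*

*(a) For rational parameters, FORECAST can be solved in polynomial time.*

*(b) For every $H\ge1$ there is $C$, depending only on $H$ and the parameters, with the following property. For every $\varepsilon\in(0,1)$, some forecaster of radius $r\le C\varepsilon^{-3}$ has $\mathrm{MAE}_q\le\varepsilon$ on all $H$-regular instances and for all $q>0$. It uses $G$ and $\Lambda$, too, only within distance $r$.*

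The proof is in Appendix A.5. Neither the network size nor the horizon enters the radius.

### 5.2 Above the Threshold

A *program* of length $L\ge2$ has variables $y_1,\dots,y_L\in\{-1,1\}$ and instructions $y_p:=f_p$. Each $f_p$ is a Boolean function of at most two variables other than $y_p$, and each variable is read by at most two instructions. A *round* executes the instructions $1,\dots,L$ in order. We write $y^{(k)}$ for the state after $k$ rounds. Two instructions are *adjacent* if they are cyclically consecutive or if one reads the variable of the other.

Curves $O_1(t),\dots,O_L(t)$ *track* the program with constant $C$ if there are times $0=t_0<t_1<\cdots$ such that

- $1/C\le t_{k+1}-t_k\le CL$;
- $y_p^{(k)}O_p(t)\ge1$ at $t=t_k$, and on all of $[t_k,t_{k+1}]$ whenever $y_p^{(k+1)}=y_p^{(k)}$.

**Lemma 5.1 (Simulation).** *For every $K_0>\kappa$ there is $\Gamma(K_0)$ such that the following holds whenever $\mathcal K\ge K_0$, $\gamma/\mu\ge\Gamma(K_0)$ and $\sigma>0$. There is a constant $C$ such that any program and initial state $y^{(0)}$ can be converted in polynomial time into a $C$-regular instance with rational data and these properties.*

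*(i) Each node is owned by an instruction, and each instruction owns between $1$ and $C$ nodes. Neighbouring nodes have equal or adjacent owners.*

*(ii) $G$ and $\Lambda$ do not depend on $y^{(0)}$. The initial data at a node depend on $y^{(0)}$ only through instructions within distance $C$ of its owner.*

*(iii) Each instruction $p$ has a node $o(p)$ that it owns and an affine function $\ell_p$ from a fixed finite list, both independent of $y^{(0)}$. The curves $\ell_p(I(o(p),t))$ track the program with constant $C$. This remains true if every initial value is perturbed by at most $1/C$.*

See Appendix A.6.

**Theorem 2.** *Let $K_0>9+6\sqrt3$, $\mathcal K\ge K_0$, $\gamma/\mu\ge\Gamma(K_0)$ and $\sigma>0$. There are $H,c>0$, depending only on the parameters, such that the following hold.*

*(a) For rational parameters, FORECAST is PSPACE-hard, even on $H$-regular instances and with a fixed accuracy.*

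*(b) For arbitrarily large $n$, there are two $H$-regular instances on $n$ nodes and a horizon $q\le n/c$ such that every forecaster of radius at most $cn$ has $\mathrm{MAE}_q\ge c$ on one of them.*

*(c) For some $G$ and $\Lambda$ with $\mathcal R_0>1$, a nonempty open set of initial data gives solutions that do not converge.*

The proof is in Appendix A.7.

### 5.3 The Sharp Saturation Condition

**Theorem 3.** *Fix $\beta,\mu,\sigma>0$ and $\alpha\ge0$.*

- *If $\beta\le(9+6\sqrt3)\,\alpha\mu$, the conclusions of Theorem 1 hold for every $\gamma>0$.*
- *If $\beta>(9+6\sqrt3)\,\alpha\mu$, the conclusions of Theorem 2 hold for every sufficiently large $\gamma$.*

*There is also an absolute constant $K_1$ such that $\mathcal K\ge K_1$ alone implies the conclusions of Theorem 2.*

**Proof.** Read $\beta/(\alpha\mu)$ as $\infty$ when $\alpha=0$. Then $\mathcal K<\beta/(\alpha\mu)$ for all $\gamma$, and $\mathcal K\to\beta/(\alpha\mu)$ as $\gamma\to\infty$. This gives the two cases. Since $\gamma/\mu\ge\mathcal K$, we may take $K_1=\max\{20,\Gamma(20)\}$. ∎

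## 6 Application to TB study

The posterior means reported in [1] give the following values.

| | $\alpha$ | $\beta$ | $\gamma$ | $\mu$ | $\mathcal K$ |
|---|---|---|---|---|---|
| China | 0.682375 | 0.000113 | 0.004561 | 0.005958 | 0.012 |
| Japan | 0.04112 | 0.00016 | 0.10632 | 0.0000517 | 73 |

The Chinese values lie far below the threshold. Theorem 1 therefore applies to them on every network, with unequal provincial populations allowed.

The Japanese values lie above it, so Theorem 1 gives no guarantee. We do not conclude that Japanese TB is hard to forecast. We have not computed $\Gamma$, the estimate of $\mu$ is very uncertain, and Theorem 2 says nothing about the actual prefecture graph.

## 7 Limitations and Future Scope of this study

The threshold is sharp as a condition on saturation that must work for all recovery rates. The case $\mathcal K\ge\kappa$ with moderate $\gamma/\mu$ remains undecided. The hard networks are engineered, and we have not optimized their degrees or the accuracy constant. PSPACE-hardness uses exponentially long horizons, although Theorem 2(b) needs only linear ones.

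The proof of Theorem 1 uses symmetric movement, equal mobility of the three classes and spatially constant disease rates. It also assumes that the parameters and the initial state are known. Directed flows, latent infection, seasonality and noisy observations are natural next cases.

## 8 Conclusion and Discussion

The number $\mathcal R_0$ determines whether the infection can invade, but it does not determine whether the subsequent course can be predicted. For $\mathcal K<9+6\sqrt3$, one fixed receptive field serves all $H$-regular networks at all horizons. This supports the reuse of a forecasting architecture across countries of different sizes. Above the threshold, with fast recovery, differences in population size alone can make the epidemic perform arbitrary computations. Exact mechanistic guidance then cannot give a local forecaster such a guarantee, nor any polynomial-time forecaster unless P = PSPACE.

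## Appendix A. Mathematical Proofs

We use Green's formula in the form $\sum_x\psi(h)\Delta h\le0$ for nondecreasing $\psi$.

### A.1 Proof of Lemma 4.1

Add a constant $\delta>0$ to the right side of the $I$-equation. The compact convex set

$$\Big\{S,I,R\ge0,\ \ \mu\sum N\le\sum\Lambda+n\delta\Big\}$$

is forward invariant. By Brouwer's theorem it contains an equilibrium $(S^\delta,I^\delta,R^\delta)$.

Suppose that $I^\delta\to0$ along a sequence $\delta\to0$. Then $S^\delta\to N^*$, and pairing the $I$-equation with $\varphi$ gives

$$0=(\lambda+o(1))\sum\varphi I^\delta+\delta\sum\varphi>0 .$$

This is impossible. Hence any limit point is an equilibrium of (1) with $I^*\not\equiv0$. If $I^*$ vanished at a node, it would vanish at all its neighbours. So $I^*>0$ by connectedness. ∎

### A.2 Proof of Lemma 4.2

Direct substitution gives

$$\kappa=3+2(r_2-r_1),\qquad 3(r_1^2+r_2^2)=162+90\sqrt3=2\kappa(r_2-r_1).$$

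The second identity shows that also $\chi=r_2^2(2r_1-3)$. In particular $r_1>3/2$. Comparing coefficients, we obtain

$$
\begin{aligned}
Z^3+\kappa Z^2-\chi Z+\chi&=(Z-r_1)^2(Z+2r_2+3),\\
Z^3-\kappa Z^2+\chi Z+\chi&=(Z-r_2)^2(Z+2r_1-3).
\end{aligned}
$$

For $Z\ge0$, these are the values of the expression in the lemma at $(Z,1)$ and $(-Z,1)$. The expression is even and positively homogeneous in $(X,Y)$, and the case $Y=0$ is trivial. ∎

### A.3 Proof of Lemma 4.3

Put $b=\beta+\alpha\nu$. Multiply the $I$-equation by $1/I+\alpha$ and subtract the same identity at the equilibrium. Since $\beta(S-S^*)=\beta m-\beta i-b\mathcal Kj$, we get

$$\Big(\frac1I+\alpha\Big)I'=\sigma\Big(\frac{\Delta I}{I}-\frac{\Delta I^*}{I^*}\Big)+\alpha\sigma\Delta i-b(i+\mathcal Kj)+\beta m .$$

Multiply by $i|i|$ and sum over $V$. The left side becomes $\mathcal E'$, where $\mathcal E=\sum(\Psi+\alpha|i|^3/3)$.

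Let $v=I/I^*$. The function $\psi(v)=(v-1)|v-1|/v$ is increasing on $(0,\infty)$, so

$$\sum_x i|i|\Big(\frac{\Delta I}{I}-\frac{\Delta I^*}{I^*}\Big)=-\sum_{\{x,y\}\in E}I^*_xI^*_y(v_y-v_x)(\psi(v_y)-\psi(v_x))\le0 .$$

Also $\sum i|i|\Delta i\le0$. Therefore

$$\mathcal E'\le-b\sum\big(|i|^3+\mathcal K\,j\,i|i|\big)+\beta\sum|m|\,i^2 .$$

Next, $j'=\sigma\Delta j+\mu(i-j)$ and $m'=\sigma\Delta m-\mu m$. Green's formula and Young's inequality give

$$\tfrac13\Big(\sum|j|^3\Big)'\le-\mu\sum\big(|j|^3-i\,j|j|\big)\le\frac\mu3\sum\big(|i|^3-|j|^3\big),\tag{3}$$

and $\frac13(\sum|m|^3)'\le-\mu\sum|m|^3$.

Set $\theta=b(1-\mathcal K/\kappa)/3$ and $\mu c_1=b\chi\mathcal K/\kappa+3\theta$. Apply the first bound in (3) to the first part of $c_1$, and the second bound to the second part. Lemma 4.2, multiplied by $b\mathcal K/\kappa$, then yields

$$\mathcal V'\le-2\theta\sum|i|^3-\theta\sum|j|^3+\beta\sum|m|\,i^2-\mu c_2\sum|m|^3 .$$

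Finally, $\beta|m|i^2\le\theta|i|^3+C|m|^3$ for some $C=C(\beta,\theta)$. Take $\mu c_2=C+\theta$. ∎

### A.4 Proof of Lemma 4.4

Let $\|\cdot\|$ be the Euclidean norm. From $S/(1+\alpha I)\le N-I$ and (2), we have for any value of $\mathcal K$

$$\tfrac12(\|I\|^2)'\le(\lambda+\beta He^{-\mu t})\|I\|^2-\beta\sum I^3 .\tag{4}$$

For $I,I^*\in(0,H]$, the definition of $\Psi$ gives

$$\frac{|i|^3}{3H}\le\Psi(I,I^*)\le i^2\big(1+\log(H/I)\big).\tag{5}$$

**Part (c).** If $\lambda\le0$, integrate (4). If $\lambda>0$, then (5) gives $\mathcal V(0)\le Cn$, and we integrate the inequality of Lemma 4.3.

**Part (b).** Let $P$ denote a polynomial bound of the stated kind, which may change from line to line. Put $\eta=\beta\varepsilon/(4\sqrt n)$.

*Case 1: $\lambda\le\eta$.* After time $P$ we have $\beta He^{-\mu t}\le\eta$. Since $\sum I^3\ge n^{-1/2}\|I\|^3$, inequality (4) then gives $\|I\|'\le-2\eta\|I\|$ whenever $\|I\|\ge\varepsilon$. After a further time $P$, we have $\|I\|\le\varepsilon$ forever.

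*Case 2: $\lambda>\eta$.* Pairing the equilibrium equation with $\varphi$ gives

$$\lambda\sum\varphi I^*=\beta\sum\varphi I^*\Big(I^*+R^*+\frac{\alpha S^*I^*}{1+\alpha I^*}\Big).$$

The maximum principle gives $\max R^*\le(\gamma/\mu)\max I^*$. Hence $\eta\le\beta(1+\gamma/\mu+\alpha H)\max I^*$, so $\max I^*\ge1/P$.

The matrix $\Delta+n\,\mathrm{Id}$ is nonnegative, and all entries of its $n$th power are at least 1. Thus every entry of $e^{\sigma\Delta}$ is at least $e^{-\sigma n}\sigma^n/n!$. Moreover, $I'\ge(\sigma\Delta-\nu)I$ and $(\sum I)'\le\beta H\sum I$. For $t\ge1$ it follows that

$$\min_xI(x,t)\ge e^{-P}\sum_xI(x,t-1)\ge e^{-P}\max_xI(x,t).\tag{6}$$

By (5) and the first inequality in (6), $\mathcal V(1)\le P$.

Let $0<\xi\le\min\{1,\frac12\max I^*\}$. By Lemma 4.3, there is a time $t_1\in[1,1+P\xi^{-3}]$ at which $\sum(|i|^3+|j|^3+|m|^3)\le\xi^3$. At that time $\max I\ge\frac12\max I^*\ge1/P$. So (5) and (6) give $\mathcal V(t_1)\le P\xi^2$, with $P$ independent of $\xi$.

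An inverse polynomial choice of $\xi$ makes $\mathcal V(t_1)\le\varepsilon^3/(3H)$. Since $\mathcal V$ is nonincreasing, (5) gives $|I-I^*|\le\varepsilon$ for all $t\ge t_1$.

**Part (a).** Let $\varepsilon\to0$ in Case 1 if $\lambda\le0$, and in Case 2 if $\lambda>0$. This gives $I\to I^*$. The linear equations for $R$ and $N$ give the rest. ∎

### A.5 Proof of Theorem 1

**Part (a).** Apply Lemma 4.4(b) with $\varepsilon/4$. It suffices to compute the solution at time $\min\{T,T_*\}$ with error $\varepsilon/2$. Below, $P$ denotes polynomial bounds in the input length.

Adjoin the variables $1/(1+\alpha I)$. Then (1) becomes a polynomial system of degree at most 5 in $4n$ variables, whose solution stays in $[0,H]^{4n}$. On the complex polydisc of radius $H+2$, the vector field and its derivative are bounded by some $P_0\le P$. A solution starting in the polydisc of radius $H+1$ is therefore holomorphic and bounded by $H+2$ for $|t|<1/P_0$.

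Use Taylor steps of order $k$ and length $1/(2P_0)$, with a shorter last step. Round to $k$ binary places after each step. By Cauchy's estimate, each step has error at most $P2^{-k}$. By Gronwall's inequality, the final error is at most $e^P2^{-k}$, so a polynomial value of $k$ suffices. The Taylor coefficients are computed by the power series recursion, using polynomially many operations on rationals of polynomial length.

**Part (b).** Put $T_1=27C_0\varepsilon^{-3}$. For each node $x$, solve (1) on the subgraph induced by the ball of radius $r$ around $x$. Let $J(x,t)$ be the resulting prevalence at $x$. Define

$$\widehat I(x,t)=J(x,t)\quad(t\le T_1),\qquad \widehat I(x,t)=\frac1{T_1}\int_0^{T_1}J(x,s)\,ds\quad(t>T_1).$$

Let $d_k(t)$ be the largest difference between the local and the true solution, over all compartments and all nodes within distance $k$ of $x$. Then $d_r\le H$. For $k<r$, the two systems have the same equations at these nodes, so $d_k(t)\le L_0\int_0^td_{k+1}$. Here $L_0$ depends only on $H$ and the parameters.

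Hence $d_0(t)\le H(L_0t)^r/r!$. This is at most $\varepsilon/3$ on $[0,T_1]$ if $r=\lceil2eL_0T_1+\log_2(3H/\varepsilon)\rceil$, which settles $q\le T_1$. For every $t$ we also have

$$|\widehat I(x,t)-I(x,t)|\le\frac\varepsilon3+\frac1{T_1}\int_0^{T_1}|I(x,s)-I^*(x)|\,ds+|I(x,t)-I^*(x)| .$$

For $q>T_1$, average over $x$ and $t\in[0,q]$. Hölder's inequality and Lemma 4.4(c) give

$$\mathrm{MAE}_q\le\varepsilon/3+(C_0/T_1)^{1/3}+(C_0/q)^{1/3}\le\varepsilon.\qquad∎$$

### A.6 Proof of Lemma 5.1

We pass through four intermediate classes of systems. Here $|\cdot|$ is the maximum norm. Given a system $z'=F(z)$ with initial point $z^0$, a *$\delta$-solution* is a $C^1$ curve with $|z(0)-z^0|\le\delta$ and $|z'-F(z)|\le\delta$.

An *implementation* assigns a system to each program and an initial point to each $y^{(0)}$. It must have the following properties, with constants $C$ and $\delta\in(0,1)$ independent of the program.

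- **(I1)** Each coordinate is owned by an instruction, and each instruction $p$ owns between 1 and $C$ coordinates. Their equations involve only coordinates owned by $p$ or by adjacent instructions. These equations come from a finite list and are determined by the program within distance $C$ of $p$. The initial values come from a finite list and are determined by the program and $y^{(0)}$ within that distance.
- **(I2)** Every $\delta$-solution, on any interval starting at 0, satisfies $|z|\le C$.
- **(I3)** Each $p$ has a *readout*: an affine function of one of its coordinates, chosen from a finite list by the program within distance $C$. Along every $\delta$-solution on $[0,\infty)$, the readouts track the program with constant $C$.

**Transfer principle.** Suppose that an implementation is given, and that new systems with state $Z$ satisfy (I1). Suppose there are an affine map $\pi$, a constant change of time scale and $\delta'>0$ such that every $\delta'$-solution has $|\pi Z(0)-z^0|\le\delta$ and, *as long as $|\pi Z|\le C+1$*,

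1. $\pi Z$ is a $\delta$-solution of the old system;
2. $Z$ is uniformly bounded;
3. each old readout is within $1/2$ of a locally determined affine function of one new coordinate with the same owner.

Then the new systems form an implementation. Indeed, (I2) gives $|\pi Z|\le C$, so the level $C+1$ is never reached. Twice the affine functions in item 3 serve as readouts.

Each of Steps 2–4 has its own small parameter $\epsilon$, chosen after all earlier constants. All $O(\cdot)$ bounds are uniform in time, in the program and in $\epsilon$. We estimate fast errors under the provisional assumption that they are at most $1/2$. The bounds obtained tend to zero with $\epsilon$, so this assumption never fails.

#### Step 1: Continuous local rules

Give instruction $p$ a second bit $c_p$, initially $-1$, and write $c_0=-c_L$. Assign each bit a *push* in $\{-1,0,1\}$, depending only on other bits:

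$$g_{y_p}=\begin{cases}f_p,&c_p\ne c_{p-1},\\0,&\text{otherwise},\end{cases}\qquad g_{c_p}=\begin{cases}c_{p-1},&y_p=f_p,\\0,&\text{otherwise}.\end{cases}$$

A bit is *enabled* if its push is opposite to its value.

Suppose that $c_p\ne c_{p-1}$ for exactly one $p$, as is true initially with $p=1$. Then exactly one bit is enabled: it is $y_p$ if $y_p\ne f_p$, and $c_p$ otherwise. Flipping $c_p$ moves the disagreement to the next instruction, cyclically. Thus repeatedly flipping the enabled bit executes the program, with between $L$ and $2L$ flips per round.

Let $\vartheta:\mathbb R\to[0,1]$ be continuous, equal to 0 on $(-\infty,\frac14]$ and to 1 on $[\frac12,\infty)$. If $g_j$ reads the set of bits $\mathcal N_j$, put

$$z_j'=z_j-z_j^3+G_j(z),\qquad G_j(z)=\sum_{s\in\{\pm1\}^{\mathcal N_j}}g_j(s)\prod_{k\in\mathcal N_j}\vartheta(s_kz_k).$$

Start at the initial bit values and take $\delta=1/8$. At most one term of $G_j$ is nonzero. So $|G_j|\le1$, and every $\delta$-solution satisfies $|z|\le2$.

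Suppose that at some time $s_kz_k\ge\frac14$ for all $k$, where $s$ is a bit configuration whose only enabled bit is $j$. Until some $s_kz_k$ reaches $-\frac14$, we have $G_k=g_k(s)\prod_{l\in\mathcal N_k}\vartheta(s_lz_l)$ for every $k$.

For $k\ne j$ this gives $s_kG_k\ge0$. Hence $(s_kz_k)'\ge\frac{15}{64}-\frac18$ whenever $s_kz_k\in[\frac14,\frac12]$. These quantities therefore stay at least $\frac14$, and they are at least $\frac12$ after 3 time units. From then on $s_jG_j=-1$, so $(s_jz_j)'<-0.47$.

Thus $s_jz_j$ reaches $-\frac14$ within 8 time units. This takes at least $\frac14$ time unit, because $|z_j'|<2$ when $|z_j|\le\frac14$. At that moment our hypothesis holds for the next configuration. By induction we have an implementation, with readouts $4z_{y_p}$.

#### Step 2: Quadratic networks

We construct an implementation by systems of the form

$$z_j'=Q_jz_j^2+\sum_kJ_{jk}z_k+b_j,\qquad Q_j\ne0.\tag{7}$$

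Let $F_j$ be one of the finitely many right sides from Step 1. Consider it on the cube of radius $C+1$ in its own variables. The closed span of the functions $\sqrt{1+v\cdot z}$, with $v$ small, contains their $v$-derivatives at $v=0$. These are nonzero multiples of all the monomials.

By the Weierstrass theorem, $F_j-z_j^2$ is therefore within $\delta/2$ of a finite sum $\sum_k c_{jk}\sqrt{\Theta_{jk}(z)}$. Here each $\Theta_{jk}$ is affine and at least $\frac14$ on the cube. Define

$$z_j'=z_j^2+\sum_kc_{jk}h_{jk},\qquad h_{jk}'=\epsilon^{-1}\big(\Theta_{jk}(z)-h_{jk}^2\big).$$

Give $h_{jk}$ the same owner as $z_j$, and the initial value $\sqrt{\Theta_{jk}(z^0)}$.

Along an $\epsilon$-solution, the error $d=h_{jk}-\sqrt{\Theta_{jk}(z)}$ starts at $O(\epsilon)$ and satisfies

$$d'=-\epsilon^{-1}\big(d+2\sqrt{\Theta_{jk}}\big)\,d+O(1).$$

The bracket is at least $\frac12$, so $d=O(\epsilon)$. The transfer principle applies with $\pi(z,h)=z$.

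#### Step 3: Competing pairs with symmetric exchange

Fix any $B>A>0$. We construct an implementation with variables $Y_\xi$, where $\xi=(j,\pm)$ and $-\xi=(j,\mp)$, of the form

$$Y_\xi'=Y_\xi\,(b_\xi-AY_\xi-BY_{-\xi})+\sum_{\zeta\ne\xi}c_{\xi\zeta}Y_\zeta,\qquad c_{\xi\zeta}=c_{\zeta\xi}\ge0.\tag{8}$$

Its initial values will be positive, and the graph of positive $c_{\xi\zeta}$ will be connected.

*One pair.* Let $h>0$ be small. Couple the two members of a pair with the coefficient

$$m=\frac{(B^2-A^2)h}{A/h+Ah^2+B+Bh}=O(h^2).$$

Choose $b_\pm^*$ so that $\bar Y=(1,h)$ is an equilibrium. The Jacobian there is $-M$, where

$$M=\begin{pmatrix}A+mh&B-m\\Bh-m&Ah+m/h\end{pmatrix}.$$

Our choice of $m$ gives $\det M=0$, and $\operatorname{tr}M>0$. Right and left null vectors with $e^*\cdot e=1$ are

$$e=(M_{12},-M_{11}),\qquad e^*=\frac{(M_{21},-M_{11})}{M_{11}^2+M_{12}M_{21}} .$$

The quadratic part of the vector field is $\mathcal Q(v)_\pm=-v_\pm(Av_\pm+Bv_\mp)$. As $h\to0$, we have $e\to(B,-A)$ and $e^*\to(0,-1/A)$. Hence $Q:=e^*\cdot\mathcal Q(e)\to A^2-B^2$. Fix $h$ so small that $Q\ne0$ and $0<M_{21}<M_{12}$.

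*Coupling.* Take one pair for each coordinate $z_j$ of (7), with the same owner. To the equation of $Y_{js}$ add

$$\epsilon\sum_{k\ne j}\sum_{u=\pm}\tilde c_{js,ku}\Big(Y_{ku}-\frac{\bar Y_u}{\bar Y_s}Y_{js}\Big)+\epsilon^2\tau_j\mathbf 1_{s=+}Y_{js},$$

with $\tilde c$ symmetric and nonnegative. The result has the form (8).

Write $Y_j=\bar Y+\epsilon(X_je+v_j)$ with $e^*\cdot v_j=0$, and start with $v_j=0$. Along an $\epsilon^3$-solution with $X$ bounded, $v_j'=-(\operatorname{tr}M)v_j+O(\epsilon)$. Thus $v_j=O(\epsilon)$, and

$$\epsilon^{-1}X_j'=QX_j^2+d_jX_j+\sum_{k\ne j}\tilde J_{jk}X_k+e_+^*\tau_j+O(\epsilon).\tag{9}$$

Here $\tilde J_{jk}=\sum_{s,u}\tilde c_{js,ku}\,e^*_se_u$, and $d_j$ is determined by $\tilde c$.

Although $\tilde c$ is symmetric and nonnegative, the pair $(\tilde J_{jk},\tilde J_{kj})$ can be prescribed freely. Indeed, the choices $(s,u)=(+,+),(+,-),(-,+)$ contribute positive multiples of

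$$(1,1),\qquad-(M_{21},M_{12}),\qquad-(M_{12},M_{21}).$$

The last two vectors are independent, and their sum is a negative multiple of the first. So every vector in $\mathbb R^2$ is a combination of these three with strictly positive coefficients.

Substitute $X_j=(Q_j/Q)z_j+\bar X_j$ in (9), and make three choices in order.

1. For distinct $j,k$ with equal or adjacent owners, choose three such positive coefficients to give $\tilde J_{jk}=Q_jJ_{jk}/Q_k$ and $\tilde J_{kj}=Q_kJ_{kj}/Q_j$. Set all other $\tilde c$ to zero.
2. Choose $\bar X_j$ with $2Q\bar X_j+d_j=J_{jj}$.
3. Choose $\tau_j$ to produce the constant term $b_j$.

Then (9) is (7), in the time $\epsilon t$, up to $O(\epsilon)$. Start at the point corresponding to $z^0$, which is positive for small $\epsilon$. Finally, $X_j=(Y_{j+}-1)/(\epsilon e_+)+O(\epsilon)$. The transfer principle applies.

#### Step 4: Weighted epidemic networks

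For node weights $w_x>0$ and symmetric edge conductances $k_{xy}\ge0$, let

$$Df(x)=w_x^{-1}\sum_yk_{xy}(f(y)-f(x)),\qquad\langle f,g\rangle=\sum_xw_xf(x)g(x).$$

Fix $\rho_0\in[0,1/\kappa)$. We construct an implementation, on connected weighted graphs, of the form

$$U'=DU+U(a-\rho_0U-W),\qquad W'=(D-1)W+U,\qquad a'=(D-1)(a-a^*).\tag{10}$$

The initial values of $U$ and $W$ will be positive, and the readouts will use $U$-coordinates.

*The switch.* Put $\theta_1=(1+r_2)/(r_1+r_2)$ and $\theta_2=(r_1-1)/(r_1+r_2)$. These are positive, with $\theta_1+\theta_2=1$ and $\theta_1r_1-\theta_2r_2=1$. Averaging the two equality cases of Lemma 4.2 with these weights gives

$$\theta_1r_1^2-\theta_2r_2^2=-\kappa^{-1}(\theta_1r_1^3+\theta_2r_2^3).\tag{11}$$

For small $\varpi>0$, take a hexagon with

- nodes $x_1^\pm$ of weight $\theta_1$, nodes $x_2^\pm$ of weight $\theta_2$, and *buffers* $x_0^\pm$ of weight $\varpi$;
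- edges $x_1^\pm x_2^\pm$ of conductance $\varpi$;
- paths $x_1^\pm,x_0^\pm,x_2^\mp$ whose edges have conductance $1/\varpi$.

The sets $\{x_1^\pm,x_2^\pm\}$ are its two *foci*. Let $D_0$ be its Laplacian, and let $\mathsf G=(1-D_0)^{-1}$, which has positive entries. Let $\phi_\pm$ equal $cr_1$ at $x_1^\pm$, $cr_2$ at $x_2^\pm$ and zero elsewhere, where $c>0$ makes $\langle\phi_\pm,\phi_\pm\rangle=1$. Define

$$A=\langle\phi_+^2,\rho_0\phi_++\mathsf G\phi_+\rangle>0,\qquad B=\langle\phi_+^2,\mathsf G\phi_-\rangle .$$

By symmetry, these numbers are unchanged when $+$ and $-$ are exchanged.

We claim that $B>A$ for small $\varpi$. Let $f=\phi_+-\phi_-$ and $g=\mathsf Gf$. The maximum principle gives $|g|\le|f|$, and

$$\langle g,g\rangle+\sum_{\text{edges}}k_{xy}(g_x-g_y)^2=\langle f,g\rangle .$$

So $g$ varies by $O(\sqrt\varpi)$ along each of the two paths. Take the weighted sum of $(1-D_0)g=f$ over the path through $x_1^\pm$. It shows that on this path $g\to\pm c(\theta_1r_1-\theta_2r_2)=\pm c$. By (11),

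$$A-B\to c^3\big[\rho_0(\theta_1r_1^3+\theta_2r_2^3)+\theta_1r_1^2-\theta_2r_2^2\big]=c^3(\rho_0-\kappa^{-1})(\theta_1r_1^3+\theta_2r_2^3)<0 .$$

Fix $\varpi$ with $B>A$, and apply Step 3 with these values.

*The network.* Take one hexagon for each pair in (8), with the same owner. Let $\phi_\xi$ be the profile of the focus $\xi$, and let $D_0$ and $\mathsf G$ act on each hexagon separately. Join the nodes $x_1$ of the foci $\xi$ and $\zeta$ with conductance $\epsilon c_{\xi\zeta}/(cr_1)^2$. Then $D=D_0+\epsilon D_1$. Set

$$a^*=-\epsilon^{-2}\ \text{ on buffers},\qquad a^*=-\frac{D_0\phi_\xi}{\phi_\xi}+\epsilon\tilde b_\xi\ \text{ on the focus }\xi,$$

where $\tilde b_\xi=b_\xi+\sum_\zeta c_{\xi\zeta}$.

Write $U=\epsilon u$, $W=\epsilon\omega$, $Y_\xi=\langle\phi_\xi,u\rangle$ and $\bar u=\sum_\xi Y_\xi\phi_\xi$. Start with $a=a^*$ and with $Y$ at the initial point of (8). Take $u=\bar u$ on foci, $u=\epsilon^2$ on buffers, and $\omega=\mathsf G\bar u$.

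Consider an $\epsilon^4$-solution with $Y$ bounded. The maximum principle gives $|a-a^*|\le\epsilon^4$. On a buffer, $u'=-\epsilon^{-2}u+O(1)$, so $u=O(\epsilon^2)$ there. On the focus $\xi$ we therefore have

$$u'=\mathcal Hu+\epsilon\big[u(\tilde b_\xi-\rho_0u-\omega)+D_1u\big]+O(\epsilon^2).\tag{12}$$

Here $\mathcal H$ is the $2\times2$ principal submatrix of $D_0$ on the focus, minus $\operatorname{diag}(D_0\phi_\xi/\phi_\xi)$. It is self-adjoint, has positive off-diagonal entries, and annihilates $\phi_\xi$. By the Perron–Frobenius theorem, its other eigenvalue is negative.

It follows that $u-\bar u=O(\epsilon)$ and $Y'=O(\epsilon)$. Consequently

$$(\omega-\mathsf G\bar u)'=(D_0-1)(\omega-\mathsf G\bar u)+O(\epsilon),$$

so $\omega=\mathsf G\bar u+O(\epsilon)$. Pairing (12) with $\phi_\xi$ now gives

$$\epsilon^{-1}Y_\xi'=Y_\xi(\tilde b_\xi-AY_\xi-BY_{-\xi})+\sum_\zeta c_{\xi\zeta}(Y_\zeta-Y_\xi)+O(\epsilon).$$

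This is (8) up to $O(\epsilon)$. Also $Y_\xi=U(x_1)/(\epsilon cr_1)+O(\epsilon)$ at the node $x_1$ of the focus $\xi$. The transfer principle applies.

#### Step 5: The model (1) on an unweighted graph

Rescale time so that $\mu=1$. This preserves $\mathcal K$ and $\gamma/\mu$. In the variables $U=\beta\gamma I$, $W=\beta R$ and $a=\beta N-\nu$, system (1) is exactly

$$U'=\sigma\Delta U+\frac{U(a-\rho U-W)}{1+\eta U},\quad W'=(\sigma\Delta-1)W+U,\quad a'=(\sigma\Delta-1)a+\beta\Lambda-\nu .$$

Here $\rho=1/\mathcal K\le1/K_0$ and $\eta=\alpha/(\beta\gamma)\le\rho/\nu\le1/\gamma$.

Fix $\rho_0\in[0,1/K_0]$. Take the implementation (10), with constants $C$ and $\delta$, and let $M$ now be a large integer. Replace each weighted node $x$ by a clique on $n_x=\lceil Mw_x\rceil$ nodes, all with the owner of $x$.

Join the cliques of $x$ and $y$ by $\lceil Mk_{xy}/\sigma\rceil$ edges. These can be placed so that each node meets a number of them bounded independently of $M$. To do so, take a regular bipartite graph of sufficiently large fixed degree, on $\min\{n_x,n_y\}$ nodes from each side, and delete the surplus edges.

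Choose $\Lambda$ rational and constant on each clique, with $\beta\Lambda-\nu$ within $1/M$ of $(1-D)a^*(x)$. Choose rational initial data whose $(U,W,a)$-values are within $1/M$ of the initial point of (10). Rationality refers to the original units. The estimates below hold for all initial data within $2/M$ of that point.

If $\gamma$ exceeds a bound depending only on $\rho_0$, then $\Lambda>0$, and initially $\beta S=\nu+a-U/\gamma-W>0$. The initial values of $I$ and $R$ are positive for large $M$. In particular $U\ge0$ for all time.

Let $\pi$ take clique averages. Suppose provisionally that these are bounded by $C+1$, and that differences within cliques are at most 1. A difference $d$ of one variable between two nodes of the clique of $x$ satisfies

$$d'=-\sigma n_xd+O(1),\qquad d(0)=O(1/M).$$

Hence $d=O(1/M)$. Also $\sigma\lceil Mk_{xy}/\sigma\rceil/n_x=k_{xy}/w_x+O(1/M)$. The averages therefore satisfy (10) with an error at most

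$$C'(|\rho-\rho_0|+\eta)+O(1/M),$$

where $C'$ depends only on $C$.

The first term is below $\delta/2$ if $\rho$ lies in a small open interval around $\rho_0$ and $\gamma$ is large. Both conditions depend only on $\rho_0$. Finitely many such intervals cover $[0,1/K_0]$. Let $\Gamma(K_0)$ be the largest of the corresponding bounds on $\gamma$.

Given admissible parameters, choose $\rho_0$ from this cover and then take $M$ large. The averages form a $\delta$-solution of (10), and every node is within $O(1/M)$ of its clique average. The argument of the transfer principle gives (iii).

Properties (i) and (ii) follow from (I1). The graph is connected and has bounded degree, and its data come from a finite list of positive rationals. So the instance is $C$-regular after enlarging $C$. It is assembled from finite tables by local substitution, which takes polynomial time. ∎

### A.7 Proof of Theorem 2

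Let $C$ be as in Lemma 5.1. Enlarge it to an integer that also bounds the slopes of the readouts, and take $H=C$.

**Part (a).** Consider a deterministic polynomial-space Turing machine whose halting configurations are fixed by its transition map. Given an input, construct a polynomial-size Boolean circuit for this map. By adding copy gates, we may assume that fan-in and fan-out are at most two and that every output is a separate gate.

Form a program that evaluates the gates in topological order and then copies the outputs into the variables holding the configuration. Start with the initial configuration in these variables. Each round performs one step of the machine.

Let $y_p$ be the configuration bit that indicates acceptance. If the input is rejected, $y_p$ is always $-1$. If it is accepted, $y_p=1$ from round $2^L$ onwards, since the program has only $2^L$ states. At $T=CL2^L$, the value $\ell_p(I(o(p),T))$ is accordingly at most $-1$ or at least $1$. A forecast with accuracy $1/(2C)$ distinguishes these cases, and $T$ has polynomially many bits.

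**Part (b).** Let $L$ be a large multiple of 4. Use the program $y_1:=y_L$ and $y_p:=y_{p-1}$ for $p\ge2$. Its adjacency graph is a cycle. Take two initial states that differ only in $y_L$. After one round, all variables equal the initial value of $y_L$ forever. For $t\ge CL$, the two solutions therefore differ by at least $2/C$ in $I$ at every node $o(p)$.

The two instances share $G$ and $\Lambda$. Their initial data differ only at nodes whose owners are within distance $C$ of instruction $L$. For $L/4\le p\le3L/4$, a forecaster of radius at most $L/5$ thus makes the same prediction at $o(p)$ in both instances.

Take $q=2CL$. By the triangle inequality, the two values of $\mathrm{MAE}_q$ sum to at least

$$\frac1n\cdot\frac L2\cdot\frac12\cdot\frac2C\ge\frac1{2C^2}.$$

Since $L\le n\le CL$, the claim holds with $c=1/(5C^2)$.

**Part (c).** Use the program $y_1:=-y_2$, $y_2:=y_1$. The variable $y_2$ changes sign in every round. By Lemma 5.1(iii), $I(o(2),t)$ does not converge, and the same holds for all nearby initial data. If $\lambda\le0$, inequality (4) would force $I\to0$. Hence $\mathcal R_0>1$. ∎
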